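\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\G}{\mathbb{G}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\gn}{\hat g_n}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\convP}{\overset{P}{\rightarrow}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\noindent
{\LARGE\bf A Short Proof of Consistency for Feature Sensitive Curve Registration\par}

\bigskip\noindent
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
{\bf ABSTRACT}
Bhaumik, Srivastava and Sengupta (2015) register two sets of functional data by maximizing a kernel measure of alignment, and state that the estimated time transformation is consistent. We give a short proof of consistency from Bernstein's inequality and a count of monotone sequences. Counterexamples show that the original statement needs two corrections: the transformation is recovered only where the time ranges overlap, and the bandwidths must not be too small. Our bandwidth condition is necessary up to a factor $\log^2 n$, and is exact for bandwidths that are powers of the sample size $n$. No further restriction is placed on the model, the kernels or the class of transformations.

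\section{Introduction}

Suppose that one curve is recorded twice, with noise, and that the clock of the second record is distorted. Two ice cores carrying the same climatic signal are an example. To register the records is to estimate the increasing function $g_0$ that converts one clock into the other.

Consistency of registration methods has been studied in two regimes. R{\o}nn (2001) and Gervini and Gasser (2005) let the number of curves grow, whereas Kneip and Engel (1995) and Wang and Gasser (1999) let the number of observations on each curve grow. Bhaumik, Srivastava and Sengupta (2015), hereafter BSS, work in the second regime. Their estimator $\gn$ maximizes a kernel measure of alignment, with a bandwidth $h_1$ for time and a bandwidth $h_2$ for the response. Their main result, Theorem~3.6, asserts that $\gn$ is uniformly consistent when the search is over a compact class, $h_i\to0$ and $nh_i\to\infty$.

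The argument of BSS passes through five earlier theorems and three lemmas, and expands the variances of three double sums term by term. Its step from pointwise to uniform convergence is not valid. That step bounds the time kernel below by a fixed positive constant over a range of length of order $1/h_1$, which is impossible for a probability density. A later version of the paper (Bhaumik, Srivastava and Sengupta, 2017) assumes that $n^2h_1h_2^2\to\infty$ and that the transformations have slopes bounded below. We know of no other proof.

The theorem is in fact false as printed, in both versions, so we prove it with two corrections. First, convergence is asserted on the set of times that $g_0$ maps into the range of the first record. Bhaumik and Sengupta (2017, Section~4.1) remark informally that $g_0$ cannot be estimated elsewhere. Second, the bandwidths must satisfy a condition on
\[
\lambda_n=nh_1\sqrt{h_2}.
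\]
We prove consistency when $\lambda_n/\log^2n\to\infty$, and give a counterexample whenever $\lambda_n$ does not tend to infinity. The logarithmic band between these conditions is left undecided.

The proof uses one observation. A candidate transformation enters the criterion only through its values at the observed times, and these form a monotone sequence. On a grid of $M$ points there are at most $n^M$ such sequences, few enough for Bernstein's inequality to control all of them together. This gives uniform convergence directly, without a pointwise limit theorem or any variance expansion.

The tools are classical. Passing through successively finer grids is the chaining method of Kolmogorov and Dudley (1967). The small entropy of monotone classes is well known (van der Vaart and Wellner, 1996, Section~2.7). The final step is the usual one for M-estimators (van der Vaart, 1998, Theorem~5.7), and the identification of $g_0$ by counting points of a level set is due to BSS. We prove every one of these steps, apart from Bernstein's inequality itself.

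Section~2 describes the estimator, Section~3 states the consistency results, and Section~4 gives the counterexamples. Section~5 contains some remarks. The proofs are in the Appendix.

\section{Model and Methodology}

The two data sets follow the model
\[
Y_i=m(t_i)+\epsilon_{1i},\quad i=1,\ldots,n_1,\qquad
Y'_j=m(g_0(s_j))+\epsilon_{2j},\quad j=1,\ldots,n_2,
\]
with $m$ and $g_0$ unknown. Put $n=n_1+n_2$. Given kernels $K_1$ and $K_2$, write
\[
k(u)=\frac1{h_1}K_1\Big(\frac u{h_1}\Big),\qquad
W_{ij}=\frac1{h_2}K_2\Big(\frac{Y_i-Y'_j}{h_2}\Big).
\]
The measure of alignment is $L_n(g)=N_n(g)/D_n(g)$, with $0/0=0$, where
\[
N_n(g)=\frac1{n_1n_2}\sum_{i,j}k(t_i-g(s_j))W_{ij},\qquad
D_n(g)=\frac1{n_1n_2}\sum_{i,j}k(t_i-g(s_j)).
\]
Thus $L_n(g)$ is an average of the scores $W_{ij}$, with weights that involve only $g$ and the times. The estimator $\gn$ is any measurable maximizer of $L_n$ over a class $\G$. It may be chosen arbitrarily in $\G$ if the maximum is not attained.

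\section{Consistency}

We keep the setting of BSS and their numbering of the assumptions. The $t_i$, $s_j$, $\epsilon_{1i}$ and $\epsilon_{2j}$ are four independent random samples, with densities $f_1$, $f_2$, $f_{\epsilon_1}$ and $f_{\epsilon_2}$. The supports of $f_1$ and $f_2$ are intervals $[a,b]$ and $[c,d]$ in $[0,\infty)$. The function $m$ is continuous on $[0,\infty)$ and takes each value only finitely often on any bounded interval.

For a continuous, strictly increasing $g$ on $[c,d]$, let $S_g=\{s\in[c,d]:g(s)\in[a,b]\}$. The class $\G_0$ consists of those $g$ for which the interval $S_g$ has positive length and $g=g_0$ at some point of $S_g\cap S_{g_0}$. The true transformation $g_0$ belongs to $\G_0$ and takes values in the domain of $m$. We write $\|\cdot\|$ for the supremum norm on $[c,d]$.

\medskip\noindent
{\bf Assumption 1.} All four densities are bounded and continuous. The error densities are even and strictly decreasing on $[0,\infty)$. Also, $f_1>0$ on $(a,b)$ and $f_2>0$ on $(c,d)$.

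\medskip\noindent
Our proofs allow $f_1$ and $f_2$ to jump at the ends of their supports, as uniform densities do.

Let $\phi(u)=\int f_{\epsilon_1}(v-u)f_{\epsilon_2}(v)\,dv$. This is the density of $\epsilon_{2j}-\epsilon_{1i}$, and it is bounded, continuous and even. The limiting criterion is $L(g)=N(g)/D(g)$, where
\[
N(g)=\int_{S_g}\phi\big(m(g(s))-m(g_0(s))\big)f_1(g(s))f_2(s)\,ds,\qquad
D(g)=\int_{S_g}f_1(g(s))f_2(s)\,ds.
\]
Note that $D>0$ on $\G_0$. We first identify the maximizers of $L$.

\begin{theorem}\label{t:id}
Under Assumption 1, $L(g)\le L(g_0)=\phi(0)$ for every $g\in\G_0$. If equality holds, then $g=g_0$ on $S_{g_0}$.
\end{theorem}

\noindent
The remaining assumptions of BSS are as follows.

\medskip\noindent
{\bf Assumption 2.} Each kernel is a bounded, continuous probability density on $\mathbb R$.

\medskip\noindent
{\bf Assumption 2A.} Each kernel has a bounded derivative, and has a positive lower bound on a given closed interval.

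\medskip\noindent
The interval is fixed, and BSS name the Gaussian kernel as an example. We never use the lower bound.

\medskip\noindent
{\bf Assumption 3.} The ratio $n_1/n$ has a limit in $(0,1)$.

\medskip\noindent
{\bf Assumption 4.} For $i=1,2$, we have $h_i\to0$ and $n_ih_i\to\infty$.

\medskip\noindent
{\bf Assumption 5.} We have $g_0\in\G\subset\G_0$, and $\G$ is compact under $\|\cdot\|$.

\medskip\noindent
We add one condition, whose role is explained in Section~4.

\medskip\noindent
{\bf Assumption 4A.} $nh_1\sqrt{h_2}/\log^2n\to\infty$.

\begin{theorem}\label{t:unif}
Under Assumptions 1--5, 2A and 4A, $L$ is continuous on $\G$ and
\[
\sup_{g\in\G}|L_n(g)-L(g)|\convP0.
\]
\end{theorem}

\noindent
The main result follows from these two theorems.

\begin{theorem}\label{t:main}
Under Assumptions 1--5, 2A and 4A, $L_n(\gn)\convP L(g_0)$ and
\[
\sup_{s\in S_{g_0}}|\gn(s)-g_0(s)|\convP0.
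\]
If no other member of $\G$ agrees with $g_0$ on $S_{g_0}$, and in particular if $g_0([c,d])\subset[a,b]$, then $\|\gn-g_0\|\convP0$.
\end{theorem}

\section{Need for the corrections}

Theorem~3.6 of BSS claims that $\|\gn-g_0\|\convP0$ under Assumptions 1--5 and 2A alone. The two results below show that neither correction can be dropped. They are not used in the proof of consistency. Both examples have Gaussian kernels, normal errors, $m(t)=t$ and $g_0(s)=s$.

\begin{theorem}\label{t:overlap}
There are a model and a class $\G$ satisfying Assumptions 1--5, 2A and 4A for which $\liminf_nP(\|\gn-g_0\|\ge1)>0$.
\end{theorem}

The second failure occurs even when the overlap is complete. About $n^2h_2$ pairs of responses agree to within $h_2$ by chance, and an increasing curve can pass through about $n\sqrt{h_2}$ of the corresponding points $(s_j,t_i)$. Only about $n^2h_1h_2$ of these points lie within $h_1$ of the true curve. The ratio of the last two counts is $\lambda_n^{-1}$. Our proof makes this precise by using squares along a diagonal, a familiar device for increasing subsequences of random points (see Hammersley, 1972).

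\begin{theorem}\label{t:band}
Let the sample sizes and bandwidths satisfy Assumptions 3 and 4, with $\liminf_n\lambda_n<\infty$. Then there are a model and a class $\G$ satisfying Assumptions 1, 2, 2A and 5, with $S_{g_0}=[c,d]$, for which $\limsup_nP(\|\gn-g_0\|\ge1)>0$.
\end{theorem}

For $h_1=n^{-\alpha}$ and $h_2=n^{-\beta}$ with $0<\alpha,\beta<1$, it follows that $\gn$ is consistent on $S_{g_0}$ for all admissible models and classes if and only if $2\alpha+\beta<2$.

The transformations used for Theorem~\ref{t:band} have slopes in $[1/3,7]$. The choice $\alpha=4/5$, $\beta=2/5$ gives $\lambda_n=1$ and $n^2h_1h_2^2\to\infty$. Hence the example also applies to Theorem~3.6 of Bhaumik, Srivastava and Sengupta (2017).

\section{Discussion}

The proof separates the roles of monotonicity and compactness. Monotonicity controls the random error, simultaneously for all increasing functions with values in a fixed bounded interval. Compactness is needed only for deterministic limits. No bound on the slopes of the transformations, moment condition on the errors or decay rate for the kernels is required.

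We have not determined the exact boundary between $\lambda_n\to\infty$ and Assumption~4A. Also, Theorem~\ref{t:band} concerns a statement about all compact classes. A particular small class, such as splines with a fixed set of knots, may tolerate smaller bandwidths.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Bhaumik, D. \& Sengupta, D. (2017). Estimating historic movement of a climatological variable from a pair of misaligned data sets. arXiv:1712.07513.
\item Bhaumik, D., Srivastava, R. \& Sengupta, D. (2015). Feature sensitive and automated curve registration. arXiv:1508.05652.
\item Bhaumik, D., Srivastava, R. \& Sengupta, D. (2017). Feature sensitive curve registration by kernel matching. arXiv:1704.03127.
\item Boucheron, S., Lugosi, G. \& Massart, P. (2013). {\it Concentration Inequalities}. Oxford University Press.
\item Dudley, R. M. (1967). The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. {\it J. Funct. Anal.}, {\bf 1}, 290--330.
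\item Gervini, D. \& Gasser, T. (2005). Nonparametric maximum likelihood estimation of the structural mean of a sample of curves. {\it Biometrika}, {\bf 92}, 801--820.
\item Hammersley, J. M. (1972). A few seedlings of research. {\it Proc. Sixth Berkeley Symp. Math. Statist. Probab.}, {\bf 1}, 345--394.
\item Kneip, A. \& Engel, J. (1995). Model estimation in nonlinear regression under shape invariance. {\it Ann. Statist.}, {\bf 23}, 551--570.
\item R{\o}nn, B. B. (2001). Nonparametric maximum likelihood estimation for shifted curves. {\it J. R. Stat. Soc. Ser. B}, {\bf 63}, 243--259.
\item van der Vaart, A. W. (1998). {\it Asymptotic Statistics}. Cambridge University Press.
\item van der Vaart, A. W. \& Wellner, J. A. (1996). {\it Weak Convergence and Empirical Processes}. Springer.
\item Wang, K. \& Gasser, T. (1999). Synchronizing sample curves nonparametrically. {\it Ann. Statist.}, {\bf 27}, 439--460.
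\end{list}}

\appendix
\section{Appendix: Proof of theoretical results}

Throughout, $n$ is large and $C$ is a constant, independent of $n$, whose value may change between occurrences. We write $u\asymp v$ when $u/v$ stays between two positive constants.

We use Bernstein's inequality in the following form. If $X_1,\ldots,X_\nu$ are independent, $|X_i|\le M$ and $E|X_i|\le B$, then their average $\bar X$ satisfies
\begin{equation}\label{bern}
P\Big(|\bar X-E\bar X|>\sqrt{2BMz/\nu}+Mz/\nu\Big)\le2e^{-z},\qquad z>0.
\end{equation}
This follows from Theorem~2.10 of Boucheron, Lugosi and Massart (2013), since $EX_i^2\le BM$.

\bigskip\noindent
{\bf Proof of Theorem~\ref{t:id}.}
For $u\ne0$,
\[
2\{\phi(0)-\phi(u)\}=\int\{f_{\epsilon_1}(v)-f_{\epsilon_1}(v-u)\}\{f_{\epsilon_2}(v)-f_{\epsilon_2}(v-u)\}\,dv>0,
\]
because both factors have the sign of $|v-u|-|v|$. Now $L(g)$ is an average of values of $\phi$, with a weight that is positive inside $S_g$. Hence $L(g)\le\phi(0)=L(g_0)$. By continuity, equality forces $m\circ g=m\circ g_0$ on $S_g$.

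Suppose that equality holds, and choose $s_*\in S_g$ with $g(s_*)=g_0(s_*)$. Given $s\in S_g$, let $I$ be the closed interval with ends $s_*$ and $s$, and put $y=m(g(s))=m(g_0(s))$. The intervals $g(I)$ and $g_0(I)$ are nested. They contain the same finite number of solutions of $m(t)=y$, since $m\circ g=m\circ g_0$ on $I$. If $g(s)\ne g_0(s)$, the larger interval would have an extra solution at its end. So $g=g_0$ on $S_g$.

Finally, each end of $S_g$ either is the corresponding end of $[c,d]$, or is mapped by $g$, and hence by $g_0$, to the corresponding end of $[a,b]$. Therefore $S_g=S_{g_0}$.\hfill$\Box$

\bigskip
The next lemma treats $N_n$ and $D_n$ together. Let $w$ be either $h_2^{-1}K_2(\cdot/h_2)$ or the constant $1$, and put
\[
F_j(x)=\frac1{n_1}\sum_ik(t_i-x)\,w(Y_i-Y'_j),\qquad
A(\bx)=\frac1{n_2}\sum_jF_j(x_j).
\]
When $x_j=g(s_j)$, the quantity $A(\bx)$ is $N_n(g)$ or $D_n(g)$, respectively.

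\begin{lemma}\label{l:mono}
Fix $R>0$, and let the $s_j$ be nonrandom points of $[c,d]$, possibly depending on $n$. Under Assumptions 1--4, 2A and 4A,
\[
\sup_{-R\le x_1\le\cdots\le x_{n_2}<R}|A(\bx)-EA(\bx)|\convP0.
\]
\end{lemma}

\noindent
{\bf Proof:}
Write $\ell=\log n$ and $\lambda=\lambda_n$, so that $nh_1\ge\lambda$ and $\ell^2/\lambda\to0$. Since the densities are bounded, $Ek(t_i-x)\le C$, and averaging $w(Y_i-Y'_j)$ over either one of its two errors gives at most $C$. Each term $k(t_i-x)w(Y_i-Y'_j)$ has supremum and Lipschitz constant in $x$ at most $C/(h_1^2h_2)=Cn^2/\lambda^2$.

Let $x^{(r)}$ be $x$ rounded down to the grid $-R+\delta_r\mathbb Z$, where $\delta_r=2R\,2^{-r}$. These grids are nested, and the $r$th has $2^r$ points in $[-R,R)$. Vectors are rounded coordinatewise, which preserves monotonicity. Choose integers $p<q$ with $2^p\asymp n/\ell^2$ and $2^q\asymp n^2$. Rounding to level $q$ changes $A$ by at most $C/\lambda^2$. So we may restrict all arguments to the set $\Gamma$ of the $2^q$ grid points of that level.

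\smallskip\noindent
{\it Step 1: conditional means.}
Let $E_1$ denote expectation given the first data set. Then $E_1F_j(x)$ is an average of $n_1$ independent variables in $[0,C/h_1]$, with means at most $C$. Apply \eqref{bern} with $z=4\ell$ to each of the $O(n^3)$ pairs $(j,x)$. This gives an event $\Omega_n$, determined by the first data set and of probability tending to one, on which
\[
\max_{j,\,x\in\Gamma}|E_1F_j(x)-EF_j(x)|\le C\sqrt{\ell/(nh_1)}\to0.
\]
In particular, $E_1F_j(x)\le C$ on $\Omega_n$. It remains to show that $Z=A-E_1A$ tends to zero uniformly, in probability.

\smallskip\noindent
{\it Step 2: rounding errors.}
Put $\omega(\eta)=\sup_{|v|\le\eta}\int|K_1(u+v)-K_1(u)|\,du$. Then $\omega\le2$, and $\omega(\eta)\to0$ as $\eta\to0$ by continuity of translation in $L^1$. Given $Y'_j$, the variables
\[
|k(t_i-x)-k(t_i-x^{(r)})|\,w(Y_i-Y'_j),\qquad i=1,\ldots,n_1,
\]
are independent, are bounded by $Cn^2\delta_r/\lambda^2$, and have means at most $C\omega(\delta_r/h_1)$. Apply \eqref{bern} with $z=6\ell$ to each of the $O(n^2\ell)$ pairs $(x,r)$, using $\sqrt{2BMz/\nu}\le B+Mz/\nu$. For each $j$ we obtain, with probability at least $1-n^{-3}$,
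\begin{equation}\label{incr}
|F_j(x)-F_j(x^{(r)})|\le M_r:=C\Big\{\omega\Big(\frac{\delta_r}{h_1}\Big)+\frac{n\delta_r\ell}{\lambda^2}\Big\}
\quad\text{for all }x\in\Gamma,\ 0\le r\le p.
\end{equation}

Replace $F_j$ by the zero function whenever \eqref{incr} fails. Since $0\le F_j\le n^2$, the resulting changes in $A$ and in $E_1A$ have expected supremum at most $1/n$. The new $F_j$ are still independent given the first data set, and still satisfy $E_1F_j\le C$ on $\Omega_n$. We may therefore assume that \eqref{incr} always holds.

\smallskip\noindent
{\it Step 3: counting monotone sequences.}
Write
\begin{equation}\label{chain}
Z(\bx)=Z(\bx^{(0)})+\{Z(\bx)-Z(\bx^{(p)})\}+\sum_{r=0}^{p-1}\{Z(\bx^{(r+1)})-Z(\bx^{(r)})\}.
\end{equation}
Here $\bx^{(0)}=(-R,\ldots,-R)$ for every $\bx$. As $t_i\ge0$, we have $E|Z(\bx^{(0)})|\le C\int_{R/h_1}^\infty K_1\to0$. The second term is at most $2M_p\le C\{\omega(C\ell^2/\lambda)+\ell^3/\lambda^2\}\to0$ in absolute value.

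For the sum, condition on a first data set in $\Omega_n$. The $r$th term is the centred average of the independent variables $F_j(x_j^{(r+1)})-F_j(x_j^{(r)})$. These are bounded by $M_r$ and have absolute means at most $C$. The term depends on $\bx$ only through $\bx^{(r+1)}$. A nondecreasing vector is determined by how often it takes each value, so there are at most $(n_2+1)^{2^{r+1}}\le n^{2^{r+1}}$ choices of $\bx^{(r+1)}$.

Apply \eqref{bern} to each choice, with $z=2^{r+2}\ell$. Outside an event of probability at most $2\sum_{r\ge0}n^{-2^{r+1}}\to0$, for all $r<p$ and all $\bx$, the $r$th term is at most $C(\sqrt{v_r}+v_r)$ in absolute value, where
\[
v_r=\frac{M_r2^r\ell}{n}\le C\Big(\frac{2^r\ell}{n}+\frac{\ell^2}{\lambda^2}\Big)\le1.
\]
The sum in \eqref{chain} is then bounded by
\[
C\Big(\sqrt{2^p\ell/n}+p\ell/\lambda\Big)\le C\big(\ell^{-1/2}+\ell^2/\lambda\big)\to0.
\]
This proves the lemma.\hfill$\Box$

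\bigskip\noindent
{\bf Proof of Theorem~\ref{t:unif}.}
Let $Q_n$ be the empirical quantile function of the $s_j$, and $Q$ the quantile function of $f_2$. By the Glivenko--Cantelli theorem and the positivity of $f_2$, almost surely $Q_n\to Q$ on $(0,1)$. By bounded convergence, it suffices to argue conditionally on such a realization of the $s_j$. Label them in increasing order. Lemma~\ref{l:mono}, with $R>\max_{\G}\|g\|$, shows that $N_n-EN_n$ and $D_n-ED_n$ tend to zero in probability, uniformly on $\G$.

Now let $g_n\to g$ in $\G$, along any subsequence. With $x_n=g_n(Q_n(\tau))+h_1u$,
\[
EN_n(g_n)=\int_0^1\!\!\iint K_1(u)K_2(v)f_1(x_n)\,
\phi\big(m(x_n)-m(g_0(Q_n(\tau)))-h_2v\big)\,du\,dv\,d\tau,
\]
where the integrand is zero for $x_n\notin[a,b]$. The integrand is at most $CK_1(u)K_2(v)$. Also $x_n\to g(Q(\tau))$, and this limit equals $a$ or $b$ for at most two values of $\tau$. Dominated convergence gives $EN_n(g_n)\to N(g)$.

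Dominated convergence in the definition of $N$ likewise gives $N(g_n)\to N(g)$. Thus $N$ is continuous and, since every sequence in $\G$ has a convergent subsequence, $EN_n\to N$ uniformly on $\G$. The same argument with $\phi$ replaced by $1$ applies to $D_n$ and $D$. Finally $\min_{\G}D>0$, so we may take ratios.\hfill$\Box$

\bigskip\noindent
{\bf Proof of Theorem~\ref{t:main}.}
With probability tending to one, $\min_{\G}D_n>0$, so that $L_n$ is continuous and attains its maximum. Put $\Delta_n=\sup_{\G}|L_n-L|$. Since $\gn$ maximizes $L_n$ and $g_0$ maximizes $L$,
\[
|L_n(\gn)-L(g_0)|\le\Delta_n,\qquad 0\le L(g_0)-L(\gn)\le2\Delta_n,
\]
and $\Delta_n\convP0$ by Theorem~\ref{t:unif}. For $\eta>0$, the set $\{g\in\G:\sup_{S_{g_0}}|g-g_0|\ge\eta\}$ is compact. By Theorem~\ref{t:id} and continuity, $L(g_0)-L$ is bounded away from zero on it. So the probability that it contains $\gn$ tends to zero. Under the last hypothesis of the theorem, the same reasoning applies to $\{g\in\G:\|g-g_0\|\ge\eta\}$.\hfill$\Box$

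\bigskip
This completes the proof of consistency. In the counterexamples that follow, $K_1$ and $K_2$ are the standard normal density, $m(t)=t$, $g_0(s)=s$, and all errors are $N(0,\sigma^2)$. Given the times, the mean of $W_{ij}$ is then the $N(0,2\sigma^2+h_2^2)$ density at $t_i-s_j$.

\bigskip\noindent
{\bf Proof of Theorem~\ref{t:overlap}.}
Take $\sigma=1$, $[a,b]=[0,1]$ and $[c,d]=[0,3]$, with any admissible time densities, sample sizes and bandwidths. Let $\G=\{g_0,g_1\}$, where $g_1(s)=s+\max(s-2,0)$. Then $\|g_1-g_0\|=1$, and $L_n(g_1)\convP L(g_1)=\phi(0)$ by Theorem~\ref{t:unif}.

The difference $a_{ij}=k(t_i-g_0(s_j))-k(t_i-g_1(s_j))$ is zero for $s_j\le2$ and positive for $s_j>2$. With probability tending to one, some $s_j$ exceeds $2$. In that case $L_n(g_0)$ is a strict convex combination of $L_n(g_1)$ and $T=\sum a_{ij}W_{ij}/\sum a_{ij}$.

Every pair contributing to $T$ has $|t_i-s_j|\ge1$, so the mean of $T$ given the times is at most $\phi(1)+o(1)$. Fix $\gamma$ with $\phi(1)<\gamma<\phi(0)$. By Markov's inequality, the event $T<\gamma<L_n(g_1)$ has probability at least $1-\phi(1)/\gamma-o(1)$. On this event, $\gn=g_1$.\hfill$\Box$

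\bigskip\noindent
{\bf Proof of Theorem~\ref{t:band}.}
Pass to a subsequence on which $\lambda_n$ is bounded. Take $f_1(t)=f_2(t)=6t(1-t)$ on $[0,1]$. Let $\HH$ consist of the functions on $[0,1]$ with $g(0)=0$, $g(1)=2$ and all difference quotients in $[1/3,7]$. The class $\G=\{g_0\}\cup\HH$ satisfies Assumption~5 by the Arzel\`a--Ascoli theorem, and $\|g-g_0\|\ge1$ on $\HH$. We shall choose $\sigma\ge1$ at the end. None of the constants below depends on $\sigma$, although how large $n$ must be may do so.

Put $J=\lceil n\sqrt{h_2/\sigma}\rceil$, which tends to infinity. Cut $[1/4,3/4]$ into $2J$ equal intervals and keep every second one. For a kept interval $I$, call $(i,j)$ a match if $t_i,s_j\in I$ and $|Y_i-Y'_j|\le h_2$. Let $X$ be the number of matches in $I$.

A given pair is a match with probability $\asymp J^{-2}h_2/\sigma\asymp n^{-2}$. Two distinct pairs with the same $i$ or the same $j$ are both matches with probability at most $CJ^{-3}(h_2/\sigma)^2\le Cn^{-3}$, as one sees by conditioning on the times and the shared error. Any other two distinct pairs are independent. Hence $EX\asymp1$ and $EX^2\le C$, so that
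\[
P(X>0)\ge(EX)^2/EX^2\ge2\theta
\]
for a constant $\theta>0$. The fraction of kept intervals containing a match thus has mean at least $2\theta$. It is therefore at least $\theta$ with probability at least $\theta$.

On this event, choose one match from each such interval. Join $(0,0)$, the chosen points $(s_j,t_i)$ and $(1,2)$ by line segments. The gaps between the kept intervals put all slopes between chosen points in $[1/3,3]$. The first slope is also in $[1/3,3]$, and the last is in $[5/3,7]$. We obtain a function $g\in\HH$ with
\[
N_n(g)\ge\frac{\theta JK_1(0)K_2(1)}{n_1n_2h_1h_2}\ge\frac1{C\lambda_n\sqrt\sigma}.
\]

The Gaussian kernel is positive definite and decreases with distance from zero. So for every $g\in\HH$,
\[
2D_n(g)\le\frac1{n_1^2}\sum_{i,i'}k(t_i-t_{i'})+\frac1{n_2^2}\sum_{j,j'}k\Big(\frac{s_j-s_{j'}}3\Big).
\]
The right side does not involve $g$, and its mean is at most $C\{1+1/(nh_1)\}$, which is bounded. Also $EL_n(g_0)\le1/\sigma$, since each $W_{ij}$ has mean at most $1/\sigma$ given the times. Apply Markov's inequality to these two variables, allowing a failure probability of $\theta/4$ for each. As $\lambda_n$ is bounded, with probability at least $\theta/2$ we have
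\[
\max_{g\in\HH}L_n(g)\ge\frac1{C\sqrt\sigma}\qquad\text{and}\qquad L_n(g_0)\le\frac C\sigma.
\]
For a fixed $\sigma>C^4$, these inequalities force $\gn\in\HH$.\hfill$\Box$

\end{document}
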